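# Exact and Asymptotically Efficient Randomized Tests of Causal Lag Structure in Gaussian Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual edge tests in a vector autoregression (VAR) are valid only in large samples, because their null distribution depends on the other parameters. We prove that, with Gaussian innovations, this dependence can be removed completely at no first-order cost in power. The model allows strictly exogenous confounders acting through a known finite dictionary of nonlinear features. For every polynomial hypothesis, we construct a randomized statistic that is *exactly* standard normal under the null, at every sample size and every parameter value, including unit and explosive roots. It remains exact when the nuisance parameters are reset adversarially on a known schedule, whose spacing may grow arbitrarily slowly. If the parameters are constant and stable, and the features follow a stationary mixing law used for tuning, the test is consistent, and at regular null points the statistic is asymptotically equivalent to the least-squares $z$-statistic. We obtain finite-sample false discovery rate (FDR) control for the lag graph after any data-driven choice of lag order. By contrast, with two or more series, every edge test calibrated by conditioning on a null-sufficient statistic has power equal to its size. The result is an existence theorem, and we give no convergence rate.

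## 1 Introduction

A causal lag graph records which series affects which other series, and after how long. The standard way to estimate it is to fit a VAR, test each coefficient and correct for multiplicity. Tan et al. (2026) develop this approach for series with nonlinear confounding and drifting coefficients, and prove that their edge statistics are asymptotically normal in each rolling window. They do not prove an FDR guarantee for the complete procedure with its data-driven lag order.

In a Gaussian regression with fixed regressors, no approximation is needed: Student's test is exact and efficient. In an autoregression, today's error enters tomorrow's regressors, and that argument fails.

For example, take independent standard normal innovations and

$$Y^{(1)}_t=\tfrac12Y^{(2)}_{t-1}+\varepsilon^{(1)}_t,\qquad Y^{(2)}_t=a_tY^{(2)}_{t-1}+\varepsilon^{(2)}_t .$$

There is no edge from series 1 to series 2. Even for constant $a_t$, the usual test of that edge has only an approximate null distribution. Drift makes matters worse. Suppose $a_t$ switches between $\frac12$ and $-\frac12$ every $m$ steps. Both variances equal $4/3$, the contemporaneous covariance averages to zero, and $\mathbb E[Y^{(1)}_{t-1}Y^{(2)}_t]=\frac23a_ta_{t-1}$. The pooled least-squares coefficient of the absent edge therefore tends to $(1-2/m)/8$.

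Is there a statistic whose null distribution is exactly known whatever the nuisance parameters are, and which still matches least squares when least squares is appropriate? We show that there is. Our contributions are:

1. **An exact and efficient statistic** for any polynomial hypothesis in a Gaussian VAR with exogenous features (Theorem 1). It is randomized, and it is exact for all parameters, even under scheduled resets. Efficiency holds at constant, stable, regular null points, for a given stationary feature law.
2. **Finite-sample guarantees for lag discovery** in the same model: FDR control after arbitrary lag selection, and a lag selector with controlled probability of overselection (Corollary 2).
3. **An impossibility result for conditioning**, the classical source of exact tests, when there are at least two series (Proposition 3).
4. **Bounded, exactly unbiased estimating equations** for each parameter that involve no other parameter and use a fixed-length stretch of one trajectory (Proposition 4). This is the main new ingredient.

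## 2 Related Work

**Large-sample inference for lag graphs.** Tests of Granger (1969) causality are usually calibrated asymptotically. This includes tests that allow unit roots (Toda and Yamamoto, 1995), FDR procedures for large VARs (Uematsu and Yamagata, 2025), and methods with flexible regression adjustment (Shi and Shah, 2026; Tan et al., 2026). These papers allow more general noise or nuisance functions than we do, but their guarantees are limits.

**Finite-sample inference in autoregressions.** Exact procedures are known for particular hypotheses. They use conditioning on alternate observations (Ogawara, 1951; Dufour and Torrès, 2000), invariance in first-order scalar models (Andrews, 1993), or signs (Campbell and Dufour, 1995). Jansson and Moreira (2006) derive optimal conditional tests for a predictive regression, with known error covariance in their finite-sample theory.

For general VAR hypotheses, one can maximize a $p$-value over the nuisance parameters (Berger and Boos, 1994; Dufour and Jouini, 2006) or use universal inference (Wasserman et al., 2020). These methods bound the null rejection probability, which still depends on the nuisance parameters. We obtain equality. We also keep full local power while protecting against a number of resets that can be almost proportional to the sample size. We know of no earlier exactly similar and asymptotically efficient test for a general VAR coefficient, even without resets.

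**Similar tests and borrowed tools.** Wijsman (1958) and Linnik (1968) turn polynomial constraints in an exponential family into differential operators, and hence into similar tests. We start from their idea. It does not apply directly here, because the cross-product matrix of one trajectory satisfies algebraic identities and, in general, has no density. Eliminating nuisance parameters through linear operators on a likelihood is also the idea of functional differencing (Bonhomme, 2012). Barber and Janson (2022) obtain approximate validity when exact conditioning is uninformative.

We use three further classical tools: integration by parts (Stein, 1981), the solution of matrix Riccati equations through invariant subspaces (Potter, 1966), and the replication of a payoff through the heat equation (Shafer and Vovk, 2001).

## 3 Methodology

### 3.1 The Model and the Hypotheses

We observe initial values $Y_{1-p},\dots,Y_0$ and

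$$Y_t=\sum_{k=1}^pA_kY_{t-k}+B\phi_t+\varepsilon_t\in\mathbb R^n,\qquad \varepsilon_t\sim\mathcal N(0,\Omega^{-1}),\qquad t=1,\dots,T. \tag{1}$$

The observed finite-dimensional vector $\phi_t$ may contain an intercept and known nonlinear functions of current and lagged confounders. It may also be absent. Thus (1) is the partially linear VARX of Tan et al. (2026), with Gaussian noise and a nuisance function in the span of a known dictionary.

Write $\Theta=[A_1,\dots,A_p,B]$ and $X_t=(Y_{t-1},\dots,Y_{t-p},\phi_t)$. The parameter $\vartheta\in\mathbb R^r$ lists the free entries of $(\Theta,\Omega)$, where $\Omega$ is positive definite. It is *stable* if the companion matrix of $A_1,\dots,A_p$ has spectral radius below one. All dimensions are fixed.

To allow drift, divide time into consecutive *periods* of known length $m_T$. The parameter is constant within each period and may be reset between periods. The ordinary VAR is the case $m_T=T$.

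A hypothesis has the form $\rho(\vartheta)=0$, where $\rho:\mathbb R^r\to\mathbb R^\kappa$ is polynomial. Examples are the absence of one edge, Granger non-causality at all lags, a bound on the lag order, and a prescribed value of a reduced-form impulse response. A null point is *regular* if the Jacobian $\dot\rho$ has rank $\kappa$ there. For restrictions that set coefficients to zero, every null point is regular.

Our benchmark is the Wald vector

$$z_T=\sqrt T\,\bigl(\dot\rho(\hat\vartheta)\,\hat{\mathcal I}^{-1}\dot\rho(\hat\vartheta)^\top\bigr)^{-1/2}\rho(\hat\vartheta),$$

where $\hat\vartheta$ is the conditional maximum likelihood estimate and $\hat{\mathcal I}$ is the estimated information per observation. For one edge, this is the least-squares $z$-score, up to a degrees-of-freedom factor.

### 3.2 Centred Block Statistics

A *block* is a run of $\ell$ consecutive times. Its *starting state* $x$ consists of the $p$ preceding observations.

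**Definition 1.** A *block statistic* is a bounded Borel function $U$ of the starting state and of the observations and features in a block. It is *centred* if $\mathbb E_\vartheta[U\mid x,\phi]=0$ for every null $\vartheta$, every starting state and all feature values.

Evaluate a centred statistic on successive blocks, each lying inside one period. Under the null this gives a bounded martingale difference sequence, however the nuisance parameters are reset.

### 3.3 Full Pipeline

Let $\gamma=\mathcal N(0,I_\kappa)$.

1. **Pilot.** Use the first $\lfloor\sqrt T\rfloor$ observations to choose a centred block statistic and a finite mixture representation $\gamma=\sum_j\pi_j\gamma_j$.
2. **Blocks.** Evaluate the statistic on $N$ later blocks, obtaining $U_1,\dots,U_N$.
3. **Reweighting.** Start from $P_0=\pi$. Obtain the probability vector $P_k$ from $P_{k-1}$ by adding a linear function of $U_k$ whose coefficients depend only on earlier data.
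4. **Output.** Draw an index $j$ from $P_N$, and draw $\zeta_T$ from $\gamma_j$.

Under the null, $(P_k)$ is a martingale. Given the pilot, the law of $\zeta_T$ is therefore

$$\sum_j\mathbb E[P_{N,j}\mid\text{pilot}]\,\gamma_j=\sum_j\pi_j\gamma_j=\gamma. \tag{2}$$

The difficulty is to find centred block statistics that retain almost all the information in the data.

## 4 Theoretical Analysis

**Assumption 1.** Exactness uses only (M). Statements about power also use (E).

**(M)** Let $\mathcal F_{t-1}$ contain the entire feature sequence, the observations before time $t$, and the parameters of all periods that start by time $t$. Then $Y_t\mid\mathcal F_{t-1}\sim\mathcal N(\Theta X_t,\Omega^{-1})$, with the parameter of the current period. That parameter may depend arbitrarily on the past when it is chosen.

**(E)** The features are independent of the innovations, strictly stationary, and mixing in the sense of ergodic theory (strong mixing suffices). They have finite moments of all orders, and $\mathbb E[\phi_t\phi_t^\top]$ is positive definite.

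For stable $\vartheta$, let $\mathbb P_\vartheta$ be the law of the stationary solution of (1) under (E), without resets.

**Theorem 1 (Exact normality with no first-order loss).** *Fix a polynomial hypothesis $\rho$, period lengths $m_T\to\infty$, and a feature law satisfying (E). There are statistics $\zeta_T\in\mathbb R^\kappa$, functions of the data and of an independent uniform variable, with the following properties.*

*(a) Assume only (M), and suppose $\rho=0$ in every period. Then, for every $T$,*

$$\zeta_T\sim\mathcal N(0,I_\kappa)\quad\text{exactly}.$$

*This holds for all initial values and all feature sequences, with no stability condition.*

*(b) If $\vartheta$ is a stable regular null point, then $\zeta_T-z_T\to0$ in probability under $\mathbb P_{\vartheta+h/\sqrt T}$, for every fixed $h\in\mathbb R^r$.*

*(c) If $\vartheta$ is stable and $\rho(\vartheta)\ne0$, then $|\zeta_T|\to\infty$ in $\mathbb P_\vartheta$-probability.*

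Thus $|\zeta_T|^2$ is exactly $\chi^2_\kappa$ under the null, and its test has the local asymptotic power of the Wald test. The feature law is used only to tune the construction, so misspecifying it cannot affect (a). For a VAR with only an intercept, there is no feature law to specify.

**Lag selection and edge discovery.** There are $K=n^2p$ possible edges. Call an edge *absent* if its coefficient is zero in every period. Apply Theorem 1 to each edge to obtain a two-sided $p$-value. Given a selected lag order $\hat p$, replace the $p$-values at lags above $\hat p$ by one. Then run the step-up rule with thresholds $qj/(K\sum_{i\le K}i^{-1})$, $j=1,\dots,K$.

**Corollary 2.** *Fix $q,\alpha\in(0,1)$ and assume (M).*

*(i) For every $T$ and every data-dependent $\hat p$, the selected graph has FDR at most $q$. Under $\mathbb P_{\vartheta+h/\sqrt T}$ with $\vartheta$ stable, it coincides, with probability tending to one, with the graph that the same rule selects from least-squares $p$-values.*

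*(ii) Let $p^*$ be the largest lag with an edge, or zero if there is none. Let $\hat p$ be the smallest $k\ge0$ for which the exact level-$\alpha$ test accepts $A_{k+1}=\dots=A_p=0$, with $k=p$ always accepted. Then $\mathbb P(\hat p>p^*)\le\alpha$ for every $T$. For stable $\vartheta$, also $\mathbb P_\vartheta(\hat p<p^*)\to0$.*

Part (i) covers the validation-tuned lag selector of Tan et al. (2026). It uses the Benjamini–Yekutieli thresholds in place of the Benjamini–Hochberg thresholds.

**Why conditioning fails.** Theorem 1 cannot be obtained by conditioning away the nuisance parameters, even without resets.

**Proposition 3.** *Let $n\ge2$. Fix the initial values and features, let the parameter be constant, and consider the null $A_k[i,j]=0$. Every statistic sufficient for the null family is sufficient for the full model. Hence a test whose conditional null rejection probability, given such a statistic, is $\alpha$ has power $\alpha$ at every alternative.*

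The following result takes the place of conditioning.

**Proposition 4 (Exact estimating equations).** *Fix a stable $\vartheta_0$, a feature law satisfying (E), and finitely many polynomials $w(\vartheta)$. There are block statistics $G_w$ of a common length, and a function $c$ not depending on $w$, such that*

$$\mathbb E_\vartheta[G_w\mid x,\phi]=w(\vartheta)\,c(\vartheta;x,\phi)\qquad\text{for all }\vartheta,\ x,\ \phi. \tag{3}$$

*Moreover, $c(\vartheta_0;x,\phi)$ has mean one under $\mathbb P_{\vartheta_0}$.*

In particular, $G_w-w(\vartheta)G_1$ is an unbiased estimating function for $w(\vartheta)$ that contains no other parameter.

**Proof idea.** Differentiating the likelihood in the interior observations of a block multiplies it by coefficients of the inverse spectral density. These do not determine the VAR coefficients rationally, because a spectral density has many factorizations. A second-order operator in the last observation supplies one more number, the trace of the Cayley transform of the transition matrix. This number separates the stable factorization from all the others. Every parameter is then a ratio of eigenvalues of known differential operators, and integration by parts gives Proposition 4.

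Those equations are noisy. To recover efficiency, we approximate the efficient score by a polynomial in $\vartheta-\vartheta_0$ whose conditional mean is zero throughout the null. We replace its monomials by averages of the $G_w$, computed on a negligible share of the block. Finally, the reweighting step makes $\zeta_T$ follow the normalized sum of these block statistics.

## 5 Conclusion

In a Gaussian VAR with a finite exogenous dictionary, every polynomial hypothesis has an exactly similar randomized test. Under (E), the test is efficient at stable regular null points. Its exactness survives unit roots, explosive roots and scheduled changes in the nuisance parameters, and it yields finite-sample error control for lag graphs.

## 6 Future Work

The construction is not yet a practical algorithm. Its differential operators can have order exponential in $np$, and the proof gives no rate in Theorem 1(b). For small $T$ the output may be pure noise. A version with explicit rates is the first open problem. The second is power at unit roots and under resets, where we prove only validity. The third is to allow unknown reset times or a growing dictionary.

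## A Full Proofs

### A.1 Setting and notation

**Roadmap.** Appendix A.2 proves Proposition 4. Appendix A.3 uses it to construct nearly efficient centred block statistics. Appendix A.4 converts them into exactly normal statistics and proves Theorem 1. Appendix A.5 proves the remaining results.

We use three standard facts about a stable $\vartheta$ under (E).

First, $(Y_t,\phi_t)$ has all moments. It is a stationary function of a mixing sequence and an independent i.i.d. sequence, so it is mixing. The ergodic theorem therefore applies along blocks of any fixed length.

Second, given the features, any finite stretch of $Y$ is a nondegenerate Gaussian vector whose mean and covariance are continuous in $\vartheta$. Its joint law with the features is therefore continuous in total variation.

Third, the one-step scores $s_{\vartheta,t}$ are stationary martingale differences with a positive definite covariance matrix $\mathcal I$. At a regular null point, put

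$$\psi_{\vartheta,t}=(\dot\rho\,\mathcal I^{-1}\dot\rho^\top)^{-1/2}\dot\rho\,\mathcal I^{-1}s_{\vartheta,t},\qquad z^*_T(\vartheta)=T^{-1/2}\sum_{t\le T}\psi_{\vartheta,t}.$$

Then $\mathbb E_\vartheta[\psi_{\vartheta,t}\psi_{\vartheta,t}^\top]=I_\kappa$. The least-squares formulas, the ergodic theorem and the martingale central limit theorem give $\hat\vartheta-\vartheta=O_p(T^{-1/2})$ and $z_T-z_T^*(\vartheta)=o_p(1)$. They also give local asymptotic normality, so the sample laws under $\mathbb P_{\vartheta+h/\sqrt T}$ are contiguous to those under $\mathbb P_\vartheta$.

### A.2 Proof of Proposition 4

**Step 1: reduction to one lag.** Put $d=np$ and $Z_k=(Y_{(k-1)p+1},\dots,Y_{kp})\in\mathbb R^d$. Stack the corresponding features into $F_k$. Then

$$Z_k=\bar AZ_{k-1}+\bar BF_k+\bar\varepsilon_k,\qquad\bar\varepsilon_k\sim\mathcal N(0,\bar\Omega^{-1}),$$

with independent innovations. The matrices $\bar A,\bar B,\bar\Omega$ are polynomial in $\vartheta$. Up to reordering, $\bar A$ is the $p$-th power of the companion matrix, so it is stable at $\vartheta_0$.

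The original parameter can be read off from these matrices. The first block row of $\bar A$ is $[A_p,\dots,A_1]$. The first block of $\bar BF_k$ is $B\phi_{(k-1)p+1}$. The last diagonal block of $\bar\Omega$ is $\Omega$.

Let $\mathcal S$ and $\mathcal S_2$ be the linear spans of the supports of $F_1$ and $(F_1,F_2)$. Set

$$\xi_k=(Z_{k-1},Z_k,Z_{k+1},F_k,F_{k+1}).$$

Under $\mathbb P_{\vartheta_0}$, the second-moment matrix of $\xi_k$ is nonsingular on $\mathbb R^{3d}\times\mathcal S_2$, because the $Z$'s are nondegenerate given the features. By the ergodic theorem, for some $h\ge2$ the set

$$O=\{(Z_0,\dots,Z_h,F_1,\dots,F_h):\ \operatorname{span}(\xi_1,\dots,\xi_{h-1})=\mathbb R^{3d}\times\mathcal S_2\}$$

has positive probability. It is an open subset of the linear space defined by the conditions $(F_k,F_{k+1})\in\mathcal S_2$. Let $L_\vartheta$ be the density of $Z_1,\dots,Z_h$ given $Z_0$ and the features.

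**Step 2: an algebra of eigenvalues.** An *operator* means a linear differential operator in $Z_1,\dots,Z_h$ whose coefficients are smooth on $O$ and do not involve $\vartheta$. Let $\mathcal A$ be the set of polynomials $a$ for which some operator $\mathcal D_a$ satisfies

$$\mathcal D_aL_\vartheta=a(\vartheta)L_\vartheta\quad\text{on }O,\text{ for all }\vartheta.$$

Adding and composing operators shows that $\mathcal A$ is an algebra containing the constants. Define

$$\mathcal R=\{a/b:\ a,b\in\mathcal A,\ b(\vartheta_0)\ne0\}.$$

This algebra is closed under division by elements that are nonzero at $\vartheta_0$. We say that a matrix belongs to it if all its entries do. We will use the following rule.

> $(*)$ Suppose $a_j\in\mathcal R$, the $\mathcal E_j$ are operators, and $\sum_ja_j(\vartheta)\mathcal E_jL_\vartheta=a(\vartheta)L_\vartheta$ on $O$ for all $\vartheta$ near $\vartheta_0$. Then $a\in\mathcal R$.

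To prove it, take a common denominator $b$ and put $\mathcal D=\sum_j\mathcal E_j\mathcal D_{ba_j}$. Then $\mathcal DL_\vartheta/L_\vartheta=b(\vartheta)a(\vartheta)$ near $\vartheta_0$. At each point of $O$, the left side is a polynomial in $\vartheta$. These polynomials agree on an open set, so they coincide. Hence $ba\in\mathcal A$.

Steps 3–6 show that every coordinate of $\vartheta$ lies in $\mathcal R$.

**Step 3: interior derivatives.** Define

$$K=\bar\Omega\bar A,\qquad Q=\bar\Omega+\bar A^\top\bar\Omega\bar A,\qquad m(f,f')=\bar\Omega\bar Bf-K^\top\bar Bf'.$$

For $1\le k<h$,

$$\nabla_{Z_k}\log L_\vartheta=KZ_{k-1}-QZ_k+K^\top Z_{k+1}+m(F_k,F_{k+1}).$$

The right side is the same linear function of $\xi_k$ for every $k$. Any fixed $\xi\in\mathbb R^{3d}\times\mathcal S_2$ can be written as $\sum_kc_k\xi_k$, and the minimum-norm coefficients $c_k$ are smooth on $O$. The operator $\sum_kc_k\nabla_{Z_k}$ multiplies $L_\vartheta$ by the value of that linear function at $\xi$. Consequently $K$, $Q$ and $m(f,f')$, for each $(f,f')\in\mathcal S_2$, belong to $\mathcal A$.

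**Step 4: the feature term.** We claim that

$$\bar\Omega\bar Bf=\bar\Omega\,\mu(f)+\nu(f)\qquad(f\in\mathcal S), \tag{A.1}$$

where $\mu$ and $\nu$ are linear maps with coefficients in $\mathcal R$.

The complexification of $\mathcal S$ is spanned by vectors $f$ such that $(f,zf)$ lies in the complexification of $\mathcal S_2$ for some $|z|=1$. To see this, use the spectral representation

$$\mathbb E[F_kF_0^\top]=\int e^{ik\omega}\Gamma(\omega)\,\lambda(d\omega),$$

where $\Gamma(\omega)$ is Hermitian and positive semidefinite. If $(\alpha,\beta)\perp\mathcal S_2$, then $\mathbb E(\alpha^\top F_0+\beta^\top F_1)^2=0$. This gives $(\alpha+e^{i\omega}\beta)^\top\Gamma(\omega)=0$ almost everywhere. Apply it to a basis of $\mathcal S_2^\perp$. For almost every $\omega$, the columns of $\Gamma(\omega)$ then have the required property with $z=e^{i\omega}$. Their span contains the range of $\int\Gamma\,d\lambda=\mathbb E[F_0F_0^\top]$, which is the complexification of $\mathcal S$.

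For such a pair $(f,z)$, the vector $m(f,zf)=(I-z\bar A^\top)\bar\Omega\bar Bf$ has real and imaginary parts in $\mathcal A$. So does the matrix

$$Q_z=Q-zK^\top-z^{-1}K=(I-z\bar A^\top)\,\bar\Omega\,(I-z^{-1}\bar A).$$

This matrix is Hermitian, so its determinant is real, and it is invertible at $\vartheta_0$ by stability. Put $\mu=Q_z^{-1}m(f,zf)=(I-z^{-1}\bar A)^{-1}\bar Bf$. Then

$$\bar\Omega\bar Bf=\bar\Omega\mu-z^{-1}K\mu .$$

Expand a real basis of $\mathcal S$ in these vectors $f$ and take real parts. This proves (A.1).

**Step 5: the last observation.** Work near $\vartheta_0$, and define

$$\Pi=(I+\bar A)^{-1}(I-\bar A),\qquad D_\pm=Q\pm(K+K^\top)=(I\pm\bar A)^\top\bar\Omega(I\pm\bar A).$$

Both $D_\pm$ lie in $\mathcal A$, and $D_+^{-1}\in\mathcal R$. Direct multiplication gives

$$D_+\Pi=2\bar\Omega-Q-K+K^\top,\qquad\Pi^\top D_+\Pi=D_-. \tag{A.2}$$

Let $y=Z_h-\mu(F_h)$. By (A.1),

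$$\nabla_{Z_h}\log L_\vartheta=-\bar\Omega y+KZ_{h-1}+\nu(F_h).$$

Consider the vector of first-order expressions

$$\mathcal P=-2\nabla_{Z_h}+2\{KZ_{h-1}+\nu(F_h)\}-(Q+K-K^\top)y .$$

It depends on $\vartheta$ only through elements of $\mathcal R$. By (A.2), $\mathcal PL_\vartheta=(D_+\Pi y)L_\vartheta$. Applying it a second time gives

$$\mathcal P_a\mathcal P_bL_\vartheta=\bigl\{(D_+\Pi y)_a(D_+\Pi y)_b-2(D_+\Pi)_{ba}\bigr\}L_\vartheta .$$

Multiply by $(D_+^{-1})_{ab}$ and sum over $a,b$. The quadratic term becomes $y^\top\Pi^\top D_+\Pi y=y^\top D_-y$. Hence

$$\Bigl\{y^\top D_-y-\sum_{a,b}(D_+^{-1})_{ab}\mathcal P_a\mathcal P_b\Bigr\}L_\vartheta=2\operatorname{tr}(\Pi)\,L_\vartheta .$$

Rule $(*)$ shows that $\operatorname{tr}\Pi\in\mathcal R$.

**Step 6: from the trace to the matrix.** Put $J=2(K^\top-K)$. By (A.2), $J=D_+\Pi-\Pi^\top D_+$, and therefore $D_+\Pi^2=D_-+J\Pi$. The matrix

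$$\mathcal H=\begin{pmatrix}0&I\\D_+^{-1}D_-&D_+^{-1}J\end{pmatrix}\in\mathcal R\qquad\text{satisfies}\qquad\mathcal H\binom I\Pi=\binom I\Pi\,\Pi .$$

Also,

$$s^2D_+-sJ-D_-=(sI+\Pi^\top)D_+(sI-\Pi),$$

so the eigenvalues of $\mathcal H$ are those of $\Pi$ together with those of $-\Pi$. Since $\bar A$ is stable, every eigenvalue of $\Pi$ has positive real part.

Let $\mathcal H^{[d]}$ act on $\bigwedge^d\mathbb R^{2d}$ by

$$v_1\wedge\dots\wedge v_d\ \mapsto\ \sum_iv_1\wedge\dots\wedge\mathcal Hv_i\wedge\dots\wedge v_d .$$

Its entries are linear in those of $\mathcal H$. Triangularizing $\mathcal H$ shows that its eigenvalues, with multiplicity, are the sums of $d$ of the $2d$ eigenvalues of $\mathcal H$. Exactly one choice maximizes the real part, and its sum is $\operatorname{tr}\Pi$. Thus $\operatorname{tr}\Pi$ is a simple eigenvalue. Its eigenvector is the wedge product of the columns of $\binom I\Pi$. The coordinates of that vector are the $d\times d$ minors, which include $1$ and, up to sign, every entry of $\Pi$.

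The adjugate of $\operatorname{tr}(\Pi)I-\mathcal H^{[d]}$ belongs to $\mathcal R$. Near $\vartheta_0$ it has rank one, and its columns are multiples of this eigenvector. Choose a column that is nonzero at $\vartheta_0$, and divide it by its coordinate corresponding to the minor $1$. This shows that $\Pi\in\mathcal R$.

It follows that $\bar A=(I-\Pi)(I+\Pi)^{-1}\in\mathcal R$. Next, (A.2) gives $\bar\Omega\in\mathcal R$, and (A.1) gives $\bar Bf\in\mathcal R$ for all $f\in\mathcal S$. Because $\mathbb E[\phi_t\phi_t^\top]$ is nonsingular, the first blocks of the vectors in $\mathcal S$ span the feature space. By Step 1, every coordinate of $\vartheta$ lies in $\mathcal R$.

**Step 7: integration by parts.** The given polynomials $w$ lie in $\mathcal R$. Choose $b\in\mathcal A$ with $b(\vartheta_0)=1$ and $bw\in\mathcal A$ for each of them. Choose a smooth $\chi\ge0$ with compact support in $O$ and $\mathbb E_{\vartheta_0}\chi=1$.

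Let $G_w=\mathcal D_{bw}^*\chi$, where the star denotes the formal adjoint for Lebesgue measure in $Z_1,\dots,Z_h$. Extend $\chi$ and $G_w$ by zero outside $O$. Then $G_w$ is bounded, and

$$\mathbb E_\vartheta[G_w\mid x,\phi]=\int\chi\,\mathcal D_{bw}L_\vartheta=w(\vartheta)\,b(\vartheta)\int\chi L_\vartheta .$$

This is (3) with $c=b(\vartheta)\int\chi L_\vartheta$. If the features violate the linear conditions that define $O$, both sides vanish, so the identity holds for all feature values. ∎

### A.3 Nearly efficient centred statistics

**Lemma A.1.** *Let $\vartheta_0$ be a stable regular null point and let $\delta>0$. There is a centred block statistic $U\in\mathbb R^\kappa$, of some length $\ell$, such that*

$$\mathbb E_{\vartheta_0}\Bigl|U-\ell^{-1/2}\sum_{t=1}^\ell\psi_{\vartheta_0,t}\Bigr|^2<\delta^2 .$$

In words, requiring exact centring on the whole null costs arbitrarily little information.

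*Proof.* The block consists of a main part of length $b$, a separator of length $p$, and a tail. Let $\Lambda_\vartheta$ be the log density of the main part and separator, given the starting state and features. Gradients and divergences are taken in $Y_1,\dots,Y_b$ only.

Write $\Delta=\vartheta-\vartheta_0$. The notation $O_*(a_b)$ means that each $L^k(\mathbb P_{\vartheta_0})$ norm, $k<\infty$, is $O(a_b)$ as $b\to\infty$. Define $o_*$ in the same way.

*Step 1: sensitivity fields.* Generate the main part from standardized innovations. Let $V_j$ be its derivative in $\vartheta_j$ at $\vartheta_0$, with those innovations held fixed. As a function of the data, $V_j$ is given by $V_{j,t}=0$ for $t\le0$ and

$$V_{j,t}=\sum_kA_kV_{j,t-k}+(\partial_j\Theta)X_t+(\partial_j\Omega^{-1/2})\,\Omega^{1/2}(Y_t-\Theta X_t),\qquad1\le t\le b,$$

with all matrices evaluated at $\vartheta_0$. So $V_j$ is a linear filter of the data with geometrically decaying coefficients. The derivative of any such filter along $V_j$ is again such a filter.

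Let $L$ be the density of the main part at $\vartheta_0$, and let $S=\sum_{t\le b}s_{\vartheta_0,t}$ be its score. Differentiating the change-of-variables formula gives

$$\operatorname{div}(LV_j)=-S_jL. \tag{A.3}$$

The separator adds only $p$ terms to the log density. Hence

$$\tilde S_j:=-\operatorname{div}V_j-V_j\cdot\nabla\Lambda_{\vartheta_0}=S_j+O_*(1).$$

Burkholder's inequality gives $S_j=O_*(\sqrt b)$.

*Step 2: an exact factorization.* The gradient $\nabla\Lambda_\vartheta$ is a polynomial of degree at most three in $\vartheta$. Define the $r\times r$ matrix

$$H_{jk}(\vartheta)=\frac1b\int_0^1V_j\cdot\nabla(\partial_k\Lambda)_{\vartheta_0+u\Delta}\,du .$$

It is a polynomial of degree at most two in $\Delta$, and

$$V_j\cdot\nabla(\Lambda_\vartheta-\Lambda_{\vartheta_0})=b\,(H(\vartheta)\Delta)_j. \tag{A.4}$$

Each coefficient of $H$ is an average of products of two of the filters above. These coefficients, and their derivatives along each $V_j$, are therefore $O_*(1)$.

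Moreover, $H_{jk}(\vartheta_0)=b^{-1}V_j\cdot\nabla S_k+O_*(1/b)$. Apart from a geometrically decaying initial effect, the first term is an ergodic average. By (A.3) and integration by parts, its mean is $b^{-1}\mathbb E[S_jS_k]=\mathcal I_{jk}$. Thus $H(\vartheta_0)=\mathcal I+o_*(1)$.

*Step 3: a polynomial with conditional mean zero.* Since $\rho(\vartheta_0)=0$, we can write $\rho(\vartheta)=R(\vartheta)\Delta$, with $R$ polynomial and $R(\vartheta_0)=\dot\rho(\vartheta_0)$. Put $a(\vartheta)=R(\vartheta)\operatorname{adj}H(\vartheta)$.

Let $\chi$ be a smooth, compactly supported function of the starting state and of the observations and features up to time $b+p$. Define the vector fields $V^i=\chi\sum_ja_{ij}(\vartheta)V_j$. By (A.4),

$$V^i\cdot\nabla(\Lambda_\vartheta-\Lambda_{\vartheta_0})=b\,\chi\,\det H(\vartheta)\,\rho_i(\vartheta),$$

which vanishes at every null $\vartheta$. Set

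$$\Xi_i(\vartheta)=-\operatorname{div}V^i-V^i\cdot\nabla\Lambda_{\vartheta_0}=\sum_j\bigl\{\chi a_{ij}\tilde S_j-V_j\cdot\nabla(\chi a_{ij})\bigr\}.$$

For null $\vartheta$, we have $\Xi_i(\vartheta)e^{\Lambda_\vartheta}=-\operatorname{div}(V^ie^{\Lambda_\vartheta})$. Integrating over the main part gives

$$\mathbb E_\vartheta[\Xi(\vartheta)\mid x,\phi,\text{separator}]=0. \tag{A.5}$$

Expand $\Xi(\vartheta)=\sum_\alpha\Xi_\alpha\Delta^\alpha$. The degree is bounded independently of $b$, and each $\Xi_\alpha$ is a bounded statistic.

If $\chi$ were identically one, Steps 1 and 2 would give

$$\Xi_\alpha=O_*(\sqrt b),\qquad\Xi_0=\det(\mathcal I)\,\dot\rho\,\mathcal I^{-1}S+o_*(\sqrt b). \tag{A.6}$$

Now take $\chi$ to be a dilation of a fixed bump function that equals one near the origin. For fixed $b$, the quantity $V_j\cdot\nabla\chi$ is bounded uniformly in the dilation, because $V_j$ is linear. By dominated convergence, a large enough dilation changes each $\Xi_\alpha$ by at most one in $L^4$. With this choice, (A.6) holds in $L^4$.

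*Step 4: removing the parameter.* Apply Proposition 4 to the monomials $\Delta^\alpha$. Let the tail consist of $\lfloor\sqrt b\rfloor$ consecutive blocks of the resulting fixed length. Let $\bar G_\alpha$ be the average of $G_{\Delta^\alpha}$ over them. By (3) and the Markov property, for every $\vartheta$,

$$\mathbb E_\vartheta[\bar G_\alpha\mid x,\phi,Y_1,\dots,Y_{b+p}]=\Delta^\alpha\,\bar c(\vartheta;\text{separator},\phi),$$

with the same $\bar c$ for all $\alpha$. For null $\vartheta$, equation (A.5) then gives

$$\mathbb E_\vartheta\Bigl[\sum_\alpha\Xi_\alpha\bar G_\alpha\Bigm|x,\phi\Bigr]=\mathbb E_\vartheta[\,\bar c\;\Xi(\vartheta)\mid x,\phi\,]=0 .$$

The total length is $\ell=b+O(\sqrt b)$. With the constants evaluated at $\vartheta_0$, define the centred block statistic

$$U=\frac{(\dot\rho\,\mathcal I^{-1}\dot\rho^\top)^{-1/2}}{\sqrt\ell\,\det\mathcal I}\sum_\alpha\Xi_\alpha\bar G_\alpha .$$

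Under $\mathbb P_{\vartheta_0}$, the ergodic theorem and boundedness give $\bar G_\alpha\to\mathbf 1\{\alpha=0\}$ in $L^4$. By (A.6) and the Cauchy–Schwarz inequality, $U-\ell^{-1/2}\sum_{t\le b}\psi_{\vartheta_0,t}\to0$ in $L^2$. The remaining $\ell-b$ scores contribute mean square $\kappa(\ell-b)/\ell\to0$. Take $b$ large. ∎

### A.4 Proof of Theorem 1

A *rule* is a choice of steps 2–4 of Section 3.3 for each $T$, with all blocks lying after the pilot and inside periods. Every rule is exact given the pilot, by (2).

The rules below use *groups* of $g$ consecutive blocks of length $\ell$, where $g$ and $\ell$ do not depend on $T$. After the pilot, we place as many complete groups as possible in each period. At most $\sqrt T+g\ell(T/m_T+2)=o(T)$ observations are left out. The number $N$ of blocks therefore satisfies $N\ell/T\to1$. If $N=0$, the output is an independent draw from $\gamma$.

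**Lemma A.2 (Near a null point).** *Let $\vartheta_0$ be a stable regular null point and let $\epsilon>0$. There are a neighbourhood $\mathcal V$ of $\vartheta_0$ and a rule such that*

$$\limsup_{T\to\infty}\ \sup_{\vartheta\in\mathcal V,\ \rho(\vartheta)=0}\mathbb P_\vartheta\bigl(|\zeta_T-z_T^*(\vartheta)|>\epsilon\bigr)\le\epsilon .$$

*Proof.* *Step 1: the mixture.* Fix $\eta\in(0,1)$. Take a smooth partition of unity $f=(f_0,\dots,f_J)$ on $\mathbb R^\kappa$, with no member identically zero. Require that $f_0$ vanish on $\{|z|\le1/\eta\}$ and that the other members have supports of diameter at most $\eta$. Put $\pi_j=\int f_j\,d\gamma$ and $\gamma_j=f_j\gamma/\pi_j$, so that $\gamma=\sum_j\pi_j\gamma_j$. Define

$$u(t,z)=\eta\pi+(1-\eta)\int f(z+\sqrt{1-t}\,v)\,\gamma(dv),\qquad0\le t\le1 .$$

Each $u(t,z)$ is a probability vector with entries at least $\eta\pi_{\min}$, and $u(0,0)=\pi$. All derivatives of $u$ are bounded, and $\partial_tu_j+\frac12\operatorname{tr}\nabla^2u_j=0$.

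*Step 2: the block statistic.* Take $U$ from Lemma A.1, with $\delta\le\eta^2$ to be chosen. Then $\|\mathbb E_{\vartheta_0}UU^\top-I\|\le3\delta$. By the ergodic theorem there is $g$ such that, at $\vartheta=\vartheta_0$,

$$\mathbb E_\vartheta\Bigl\|\frac1g\sum_{k\le g}U_kU_k^\top-I\Bigr\|<4\delta,\qquad\mathbb E_\vartheta\Bigl|U-\ell^{-1/2}\sum_{t\le\ell}\psi_{\vartheta,t}\Bigr|^2<\delta^2. \tag{A.7}$$

Both expectations involve a fixed finite stretch of data. By continuity in total variation and local boundedness of moments, (A.7) holds for all null $\vartheta$ in a small neighbourhood $\mathcal V$. Shrink $\mathcal V$ so that all these points are stable and regular.

*Step 3: the update.* Let $M_k=N^{-1/2}\sum_{i\le k}U_i$, and update

$$P_{k,j}=P_{k-1,j}+N^{-1/2}\,\nabla u_j\bigl(\tfrac{k-1}N,M_{k-1}\bigr)\cdot U_k .$$

The increments sum to zero over $j$. They are bounded by a deterministic $\beta_N=O(N^{-1/2})$. Stop updating as soon as some coordinate is below $\beta_N$. Then $P_k$ is always a probability vector, so this is a rule.

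*Step 4: tracking.* Let $\tilde P_k$ be the process without stopping. By Taylor's formula and the heat equation,

$$u_j(\tfrac kN,M_k)-\tilde P_{k,j}=\frac1{2N}\sum_{i\le k}\operatorname{tr}\bigl\{\nabla^2u_j(\tfrac{i-1}N,M_{i-1})\,(U_iU_i^\top-I)\bigr\}+O(N^{-1/2}),$$

where the remainder has a deterministic bound that is uniform in $k$. Within one group the Hessian changes by $O(N^{-1/2})$. An incomplete last group contributes $O(1/N)$. Replace each Hessian by its value at the start of its group and use (A.7). This gives

$$\mathbb E_\vartheta\max_{k\le N}\bigl\|u(\tfrac kN,M_k)-\tilde P_k\bigr\|_1\le C_\eta\delta+o(1),$$

uniformly over null $\vartheta\in\mathcal V$, where $C_\eta$ depends only on $u$ and $\kappa$.

Choose $\delta$ so small that, by Markov's inequality, this maximum is at most $\eta\pi_{\min}/2$ with probability at least $1-\eta-o(1)$. On that event, for large $N$, the update never stops, and $P_N$ is within $2\eta$ of $f(M_N)$ in total variation.

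Suppose the index were drawn from $f(M_N)$ and $|M_N|\le1/\eta$. Then $M_N$ and the output would lie in the support of the same $f_j$, with $j\ge1$, and so would be within $\eta$ of each other. Orthogonality of martingale differences gives $\mathbb E_\vartheta|M_N|^2\le(\sqrt\kappa+1)^2$. Hence

$$\mathbb P_\vartheta(|\zeta_T-M_N|>\eta)\le3\eta+(\sqrt\kappa+1)^2\eta^2+o(1).$$

Finally, under a null $\vartheta$, the differences between $U_k$ and the normalized block sums of $\psi_{\vartheta,t}$ are also martingale differences. By (A.7) and $N\ell/T\to1$,

$$\mathbb E_\vartheta|M_N-z_T^*(\vartheta)|^2\le\delta^2+o(1).$$

Thus $\mathbb P_\vartheta(|M_N-z^*_T(\vartheta)|>\eta)\le\eta^2+o(1)$. All bounds are uniform over null $\vartheta\in\mathcal V$. Take $\eta$ small. ∎

**Lemma A.3 (Near an alternative).** *Let $\vartheta_0$ be stable with $\rho(\vartheta_0)\ne0$, and let $\epsilon>0$. There are a neighbourhood $\mathcal V$ of $\vartheta_0$ and a rule such that*

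$$\limsup_{T\to\infty}\ \sup_{\vartheta\in\mathcal V}\mathbb P_\vartheta(|\zeta_T|\le1/\epsilon)\le\epsilon .$$

*Proof.* Apply Proposition 4 to $w(\vartheta)=\rho(\vartheta_0)^\top\rho(\vartheta)/|\rho(\vartheta_0)|^2$. The statistic $U=G_w$ is centred and has mean one under $\mathbb P_{\vartheta_0}$.

Split $\gamma$ into its conditional laws on $\{|z|>1/\epsilon\}$ and on the complement. Let $\pi$ be the weight of the first. Update this weight by $P_k=P_{k-1}+2U_k/N$, and stop when it is outside $[\beta_N,1-\beta_N]$, where $\beta_N=2\sup|U|/N$. This is a rule.

By the ergodic theorem and continuity, we can choose $g$ and $\mathcal V$ so that

$$\mathbb E_\vartheta\Bigl|\frac1g\sum_{k\le g}U_k-1\Bigr|<\frac{\epsilon\pi}4\qquad(\vartheta\in\mathcal V).$$

Summing over groups, the process without stopping satisfies

$$\mathbb E_\vartheta\max_{k\le N}|\tilde P_k-\pi-2k/N|\le\epsilon\pi/2+o(1).$$

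With probability at least $1-\epsilon-o(1)$, this maximum is at most $\pi/2$. For large $N$ the process then stays above $\beta_N$ and stops above $1-\beta_N$. Since $\beta_N\to0$, the claim follows. ∎

**Completion of the proof.** Let $\mathcal U$ be the set of stable parameters that are either non-null or regular null points. It is open. Take increasing compact sets $\mathcal K_j$ with union $\mathcal U$.

At stage $j$, apply Lemma A.2 or Lemma A.3 with $\epsilon=1/j$ at each point of $\mathcal K_j$. Shrink the neighbourhoods from Lemma A.2 to lie in $\{|\rho|<1/j\}$, and those from Lemma A.3 to lie in $\{\rho\ne0\}$. Extract a finite subcover of $\mathcal K_j$.

Partition $\mathbb R^r$ into cubes of side $\delta_j$. Call the union of a cube and its neighbours its *enlargement*. For small $\delta_j$, every enlargement that meets $\mathcal K_j$ lies in one member of the subcover. Assign that member's rule to the cube.

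The stage-$j$ procedure computes the maximum likelihood estimate from the pilot and runs the rule assigned to its cube. If the estimate does not exist or no rule is assigned, it returns an independent draw from $\gamma$.

Choose $T_1<T_2<\cdots$ so that two conditions hold for all $T\ge T_j$. First, the finitely many stage-$j$ rules have failure probability at most $2/j$ in their respective lemmas. Second, $\delta_j\ge T^{-1/8}$. Use stage $j=j(T)$ when $T_j\le T<T_{j+1}$, and an independent draw when $T<T_1$. This defines $\zeta_T$.

Part (a) follows from (2), because the rule is chosen from the pilot alone.

Now fix $\vartheta\in\mathcal U$, which lies in $\mathcal K_{j(T)}$ for large $T$. The pilot error is $O_p(T^{-1/4})$. With probability tending to one, the selected cube is therefore one of the $3^r$ cubes whose enlargement contains $\vartheta$. The neighbourhood attached to each of these cubes contains $\vartheta$.

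If $\rho(\vartheta)=0$, all their rules come from Lemma A.2. A union bound gives

$$\mathbb P_\vartheta\bigl(|\zeta_T-z_T^*(\vartheta)|>1/j(T)\bigr)\le\frac{2\cdot3^r}{j(T)}+o(1)\to0 .$$

Hence $\zeta_T-z_T\to0$ in probability under $\mathbb P_\vartheta$. Contiguity extends this to $\mathbb P_{\vartheta+h/\sqrt T}$ and proves (b).

If $\rho(\vartheta)\ne0$, then $|\rho(\vartheta)|>1/j(T)$ for large $T$, so all these rules come from Lemma A.3. The same union bound proves (c). ∎

### A.5 Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2.** (i) By Theorem 1(a), the $p$-value of an absent edge is uniform. Replacing it by one on a data-dependent event can only increase it, so it remains superuniform. Benjamini and Yekutieli (2001, Theorem 1.3) show that the stated step-up rule has FDR at most $q$ when the null $p$-values are superuniform, under arbitrary dependence.

For the second claim, consider each edge under $\mathbb P_{\vartheta+h/\sqrt T}$. If its coefficient in $\vartheta$ is nonzero, both $p$-values tend to zero, by Theorem 1(c), consistency of least squares and contiguity. If the coefficient is zero, the two $p$-values differ by $o_p(1)$ and have a continuous limit distribution. In either case, with probability tending to one, they fall on the same side of each of the finitely many thresholds. The selected graphs then agree.

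(ii) The event $\hat p>p^*$ requires rejection of the true hypothesis with $k=p^*$, which has probability at most $\alpha$. Each hypothesis with $k<p^*$ is false, and by Theorem 1(c) it is rejected with probability tending to one. ∎

**Proof of Proposition 3.** Let $\mathsf S=\sum_t(Y_t,X_t)(Y_t,X_t)^\top$ and $\eta(\vartheta)=[I,-\Theta]^\top\Omega\,[I,-\Theta]$. Up to a term that does not involve the data, the log likelihood is $-\frac12\operatorname{tr}\{\eta(\vartheta)\mathsf S\}$.

If $(\Theta,\Omega)$ is null, so is $(\Theta,2\Omega)$. Their likelihood ratio is almost surely a function of any null-sufficient statistic. Hence so is $\operatorname{tr}\{\eta(\vartheta)\mathsf S\}$, for every null $\vartheta$.

We claim that these matrices $\eta(\vartheta)$ span all symmetric matrices. Suppose a symmetric matrix $C$ is orthogonal to them. Varying $\Omega$ shows that $v^\top Cv=0$ for every $v=(c,-\Theta^\top c)$ with $\Theta$ null. The null restricts only row $i$ of $\Theta$. If $c$ has a nonzero coordinate other than the $i$-th, then $\Theta^\top c$ can be any vector. Since $n\ge2$, such vectors $v$ are dense, and so $C=0$.

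Thus $\mathsf S$ is a function of the null-sufficient statistic, which is therefore sufficient for the full model. The conditional law of the data given this statistic is the same at every parameter. Averaging the conditional rejection probability gives power $\alpha$. ∎
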